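# On the Overparametrization Needed to Recover a ReLU Network Continuously

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that outputs weights must choose among the equivalent parametrizations of its target, and at the target's own width it generally cannot choose continuously. We determine exactly how much overparametrization removes this obstruction. For one-hidden-layer ReLU networks with an affine skip connection, a learner whose weights depend continuously on the target can recover all teachers with $k$ neurons and $d$ inputs if and only if its width is at least $kd$. Narrower learners incur an inverse-polynomial error, however large their weights. More generally, the best of several learners of widths $M_i$ can always succeed if and only if $s=\sum_i(M_i-k+1)_+$ exceeds $k(d-1)$. Below this threshold, the optimal failure probability on a random teacher has exact order $\Lambda^{-s}$, where $\Lambda$ is the permitted sensitivity. The proofs rest on the geometry of neuron splitting.

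## 1 Introduction

Many procedures produce weights that vary continuously with the target. Examples are hypernetworks, gradient flow from a fixed initialization, and estimators that are continuous in their labels. What this continuity costs is a basic question in neural network approximation (Mhaskar, 2020, §2; DeVore et al., 2021, §9.2). We study its realizable case: *if the target is a network with $k$ neurons, how wide must a continuous learner be to recover it?* To our knowledge, this width was not known.

**Why Parameter Counting Fails** The usual lower bounds for continuous methods count parameters (DeVore et al., 1989). Here they cannot force more than $O(k)$ neurons, since the teacher has only $k$. The difficulty comes from non-identifiability. A loop of teachers can return to the same function with its neurons permuted or reflected, while the learner must return to the same weights.

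Rügamer (2026) studies the freedom that surplus neurons provide. Each true neuron can be split among several student neurons, and the splitting coefficients range over products of simplices. There, these sets carry residual posterior uncertainty. We use them as the space in which a learner can hand a true neuron from one student neuron to another without a jump. Their dimension decides whether continuous recovery is possible.

**Our Contributions** For all $k$ and $d$, we

- prove that the minimal width of a continuous learner is exactly $kd$;
- determine the exact trade-off between width and number of restarts;
- find the optimal order of the failure probability below the threshold;
- show that gradient flow below the threshold stalls on some well-separated teacher, and that accurate continuous learners must split neurons.

## 2 Related Work and Background

Kainen et al. (1999) showed that best approximation by networks cannot be continuous. Petersen et al. (2021) showed that close functions need not have close weights, and Berner et al. (2019) restored a form of inverse stability on restricted parameter sets. Cohen et al. (2022) construct optimal stable encodings, but their decoders are not networks of a prescribed width. For point sets, Dym et al. (2024) rule out continuous canonicalization and bound the size of the frames that can replace it. The same discontinuity is known in set prediction as the responsibility problem (Zhang et al., 2020). None of these works gives a width threshold.

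In teacher–student experiments, extra neurons and repeated runs both help recovery (Safran & Shamir, 2018; Martinelli et al., 2024). Şimşek et al. (2021) showed that replicated neurons connect equivalent minima. The splitting parametrization we use is that of Kobialka et al. (2026) and Rügamer (2026).

Our lower bounds follow the strategy of Smale (1987) and Vassiliev (1988), who applied the genus of Schwarz (1966) to root finding. The homology computation uses the method of Dold (1958), and the mod 2 homology of configuration spaces is classical (Bödigheimer et al., 1989). Our upper bound adapts the shifted grids of Kolmogorov (1957) and Ostrand (1965).

### 2.1 Background and Instructive Example

**Example 1.** Consider the teachers $f(x)=|u^\top x|$ with $u\in S^{d-1}$. Each is one ReLU neuron plus a linear term. Since $u$ and $-u$ give the same teacher, a continuous learner with input weights $w_1(f),\dots,w_M(f)$ defines an odd map $u\mapsto(w_m(f)^\top u)_{m\le M}$. If $M<d$, the Borsuk–Ulam theorem gives a zero of this map. For that $u$, the student is affine in direction $u$ and misses the kink.

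With $M=d$, the identity
$$|u^\top x|=\sum_{m=1}^d|u_m|\,\big|(u_mu)^\top x\big|$$
gives weights that are continuous and even in $u$. It splits the true neuron with coefficients $u_m^2$.

The example does not simply add up over $k$ neurons. Spare student neurons can be shared among the true ones, and the true neurons cannot vary independently without colliding.

## 3 The Width of Continuous Learners

**Model Definition** Let $x\sim\mathcal N(0,I_d)$ and $\tilde x=(x,1)$. Norms of functions are $L^2$ norms under this law. A network of width $M$ is an affine function plus $\sum_{m\le M}a_m\max(\omega_m^\top\tilde x,0)$, where $\omega_m=(w_m,b_m)\in\mathbb R^{d+1}$. Since $\max(t,0)=|t|/2+t/2$, a homeomorphic change of the skip weights puts it in the form
$$f_{\mathbf w}(x)=\ell^\top\tilde x+\sum_{m=1}^M a_m\psi_{\omega_m}(x),\qquad \psi_\omega(x)=\tfrac12|\omega^\top\tilde x|. \tag{1}$$
With $\rho(\omega,\omega')=\min(\|\omega-\omega'\|,\|\omega+\omega'\|)$, we have $\|\psi_\omega-\psi_{\omega'}\|\le\rho(\omega,\omega')/2$.

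Let $H=S^{d-1}\times[-1,1]$. The teacher class is
$$\mathcal F_k=\Big\{\ell^\top\tilde x+\sum_{j=1}^k a_j^*\psi_{z_j}:\ \|\ell\|\le1,\ \sum_j|a_j^*|\le1,\ z_j\in H\Big\}.$$
A *continuous learner* of width $M$ is a continuous map $A$ from $\mathcal F_k\subset L^2$ to the weights of (1). Its weights are not bounded in advance. An *ensemble* consists of continuous learners $A_1,\dots,A_N$ of widths $M_1,\dots,M_N$. Its error and its *slack* are
$$\operatorname{err}(f)=\min_i\|f-f_{A_i(f)}\|,\qquad s=\sum_{i=1}^N(M_i-k+1)_+ .$$

**Scope** Learners have full access to the teacher and unlimited computation. The lower bounds therefore also cover estimators that are continuous in finitely many labels, for any fixed design, noise and seed. Networks without a skip connection are treated in Section 4.3. All proofs are in Appendix A.

### 3.1 Non-Identifiability of the Teacher

The hyperplanes of a teacher with $k$ distinct kinks are described by a point of
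$$Z=\{(z_1,\dots,z_k)\in(S^{d-1}\times\mathbb R)^k:\ z_i\ne\pm z_j\text{ for }i\ne j\},\qquad z_j=(u_j,b_j).$$
The group $G$ of signed permutations of $k$ objects acts freely on $Z$. It also acts on matrices with $k$ rows, by permuting and negating rows. A *$G$-map* is a continuous equivariant map.

Put $\delta=1/(16k)$. Our hard teachers have equal positive output weights and separated kinks:
$$f_z=\frac1k\sum_{j=1}^k\psi_{z_j},\qquad z\in Z_\delta=\{z\in H^k:\ \rho(z_i,z_j)\ge\delta\text{ for }i\ne j\}.$$
The teacher $f_z$ is invariant under $G$. The next lemma lets us impose the separation without losing any topological obstruction.

**Lemma 1.** *There is a locally Lipschitz $G$-map $R:Z\to Z_\delta$ whose values satisfy $|b_j|\le1/4$ and $\rho(z_i,z_j)\ge2\delta$ for $i\ne j$.*

The following result replaces the Borsuk–Ulam theorem of Example 1.

**Proposition 1.**

1. *Every $G$-map $Z\to\mathbb R^{k\times(d-1)}$ has a zero.*
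2. *For $0\le s\le k(d-1)$, there is a $G$-invariant finite union $K\subset Z$ of smooth simplices of dimension at most $s$ that admits no $G$-map to a free $G$-complex of dimension less than $s$.*

### 3.2 Overparametrized Students

We record a splitting in a matrix whose entry $(j,m)$ is the share of true neuron $j$ carried by student neuron $m$, with a sign for orientation. The *splitting complex* $\mathcal S$ consists of the tuples $(C^1,\dots,C^N)$, with $C^i\in\mathbb R^{k\times M_i}$, such that

- each column of each $C^i$ has at most one nonzero entry;
- all rows of $C^i$ have the same $\ell_1$ norm $\theta_i$, and $\sum_i\theta_i=1$.

For $N=1$ and nonnegative entries, this is the union of the splitting manifolds of Rügamer (2026).

**Lemma 2.** *$\mathcal S$ is a free $G$-complex of dimension $s-1$. It is empty if $s=0$.*

Call student neuron $m$ a *copy* of $z_j$ if $a_m\ne0$, $w_m\ne0$ and $\rho(\omega_m/\|w_m\|,z_j)<\delta/2$. An accurate student must contain a copy of every true neuron, even if its weights are huge and cancel.

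**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $M\ge\max_iM_i$ and $\varepsilon_M=c_0k^{-5/2}(M+k)^{-3/2}$. If $\operatorname{err}(f_z)<\varepsilon_M$ on a $G$-invariant set $X\subset Z_\delta$, then there is a $G$-map $C:X\to\mathcal S$. Its entry $C^i_{jm}(z)$ is nonzero only if neuron $m$ of $A_i(f_z)$ is a copy of $z_j$.*

Set $\varepsilon_*=\varepsilon_{kd}$, which is at least an absolute constant times $k^{-4}d^{-3/2}$.

**Theorem 1.** *Let $k,d\ge1$.*

1. *If $s>k(d-1)$, then for every $\varepsilon>0$ some ensemble of the given widths has $\operatorname{err}(f)\le\varepsilon$ on all of $\mathcal F_k$. Each member satisfies $\sum_m|a_m|\le1$ and $\|\omega_m\|\le\sqrt2$.*
2. *If $s\le k(d-1)$, then every ensemble has $\operatorname{err}(f_z)\ge\varepsilon_*$ for some $z\in Z_\delta$. Only continuity on these teachers is needed.*

*In particular, a single continuous learner can recover $\mathcal F_k$ to arbitrary accuracy if and only if $M\ge kd$.*

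The tolerance in part 1 is needed only because true neurons can merge or vanish. Call a teacher *non-degenerate* if $z\in Z$ and all $a_j^*\ne0$.

**Corollary 1.** *An ensemble that is defined and continuous on the non-degenerate teachers can have zero error on all of them if and only if $s>k(d-1)$. For $k\ge2$, no ensemble of any widths has zero error on all of $\mathcal F_k$.*

Theorem 1 leaves open how common the bad teachers are. Draw $z$ uniformly from $H^k$. An ensemble has *sensitivity* at most $\Lambda$ if each map $z\mapsto f_{A_i(f_z)}$ is $\Lambda$-Lipschitz from $H^k$ to $L^2$. This condition concerns predictions, and the weights need only be continuous.

**Theorem 2.** *Fix $k$, $d$, widths with $1\le s\le k(d-1)$, and $0<\varepsilon\le\varepsilon_*/2$. As $\Lambda\to\infty$,*
$$\inf\ \mathbb P_z\big(\operatorname{err}(f_z)>\varepsilon\big)=\Theta(\Lambda^{-s}),$$
*where the infimum is over ensembles of sensitivity at most $\Lambda$. The implied constants depend on the fixed quantities.*

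The lower bound holds for every seed, so it also applies to randomized ensembles.

### 3.3 Width vs. Restarts

A spare neuron and an additional run at width $k$ each add one unit of slack. Each unit improves the optimal failure probability by one power of $\Lambda$, until failure can be excluded at $s=k(d-1)+1$. Width is the cheaper resource, since a restart costs $k$ neurons.

Without overparametrization, exactly $k(d-1)+1$ runs are needed. This number is the Schwarz genus of $Z\to Z/G$. For root finding, the analogous number equals the degree at prime powers (Vassiliev, 1988) but not at degree six (De Concini et al., 2004). Here one formula holds for every $k$.

## 4 Practical Consequences

### 4.1 Gradient Training

**Corollary 2.** *Let $s\le k(d-1)$. Fix initializations with $\|\omega_m\|>|a_m|$ for every neuron. Train each member by gradient flow on the population squared loss, in the original ReLU parametrization. Then there is $z\in Z_\delta$ such that, for the teacher $f_z$, every member has error at least $\varepsilon_*$ at all times.*

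### 4.2 Splitting Is Unavoidable

One might hope that a wide learner could keep most of its spare neurons switched off. On some teacher it cannot.

**Corollary 3.** *Suppose a continuous learner of width $M$ has error below $\varepsilon_M$ on all $f_z$ with $z\in Z_\delta$. Then, for one of these teachers, each of the $k$ true neurons has at least $d$ copies.*

### 4.3 Networks Without a Skip Connection

**Corollary 4.** *Replace the affine term of the ReLU parametrization by a constant, and restrict $\mathcal F_k$ to teachers that have such a representation of width $k$. The minimal width for continuous recovery to arbitrary accuracy then lies between $(k-2)d$ and $kd+2$.*

## 5 Discussion

The symmetries of the teacher create an obstruction in dimension $k(d-1)$, and a student of width $M$ has $M-k$ dimensions of splitting with which to avoid it. Comparing the two numbers gives the threshold $kd$.

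**Implications** Redundant neurons are necessary for a learner that is both continuous and uniformly accurate. For $d\ge2$, a continuous hypernetwork that outputs the teacher's own architecture must fail somewhere, regardless of its size. So must any continuous rule that compresses width-$kd$ representations of these teachers to fewer neurons.

**Extensions and Future Work** Our upper bounds are existence results and do not give efficient algorithms. We do not show that gradient descent succeeds at width $kd$. We also do not decide how many neurons it needs for one fixed teacher and a random initialization, since the bad teacher in Corollary 2 depends on the initialization. The exact threshold without a skip connection, and the case of deeper networks, remain open.

## A Derivations and Proofs

We use two elementary facts throughout.

**Identifiability.** The functions $\psi_z$ for distinct hyperplanes are linearly independent modulo affine functions. To see this, inspect the jump of the gradient at a point that lies on only one of the hyperplanes. A teacher therefore determines $\ell$ and the signed measure that places mass $a_j^*$ at the hyperplane $\pm z_j$.

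**Continuity.** The parameter set of $\mathcal F_k$ is compact, so the map from parameters to teachers is a quotient map. A continuous function of the parameters that depends only on the teacher is thus continuous on $\mathcal F_k$. The same holds for non-degenerate teachers, whose parameters form a saturated open set.

### A.1 Proof of Lemma 1

Let $\delta'=2\delta=1/(8k)$, and regard $z$ as the $2k$ points $\pm z_j$. We first construct a smooth equivariant vector field on $Z$ with $\dot b_j=b_j$, such that any two of these points satisfy
$$\langle\dot y-\dot y',y-y'\rangle\ge\tfrac12\|y-y'\|^2\quad\text{whenever }\|y-y'\|\le\delta'. \tag{2}$$

Fix $z^0\in Z$ and join two of its $2k$ points if their distance is at most $2\delta'$. Each component has diameter below $4k\delta'=1/2$, so the components come in distinct antipodal pairs. For each component let $e$ be the $u$-coordinate of one of its points, with opposite choices for opposite components. For configurations near $z^0$, move the points of that component by
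$$\dot u=\langle u,e\rangle u-e,\qquad\dot b=b.$$
This field is tangent to the sphere and compatible with negation. Within a component,
$$\langle\dot u-\dot u',u-u'\rangle=\tfrac12\big(\langle u,e\rangle+\langle u',e\rangle\big)\|u-u'\|^2 .$$
Near $z^0$ we have $\langle u,e\rangle\ge1/2$, and points within distance $\delta'$ belong to the same component. So (2) holds locally. The conditions on the field are convex and $G$-invariant. A partition of unity, followed by averaging over $G$, gives the global field.

By (2), a pair at initial distance $\sigma$ has distance at least $\min(\delta',e^{t/2}\sigma)$ at time $t$. Also $b_j(t)=e^tb_j(0)$, so the flow exists for all $t\ge0$. Run it for time $2\max(0,\log(\delta'/\sigma(z)))$, where $\sigma(z)$ is the least distance among the $2k$ points. The result is $\delta'$-separated.

It remains to bound the biases. Let $I$ be the union of the intervals of radius $\delta'$ around the numbers $\pm b_j$, and let $\Phi(t)=\int_0^t\mathbf 1_I$. Then $\Phi$ is odd and $|\Phi|\le2k\delta'=1/4$. For $t,t'\in\{\pm b_j\}$,
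$$|\Phi(t)-\Phi(t')|\ge\min(|t-t'|,\delta').$$
Replacing $b_j$ by $\Phi(b_j)$ therefore preserves $\delta'$-separation. Both steps are equivariant and locally Lipschitz. ∎

### A.2 Proof of Proposition 1

For $d=1$, part 1 is trivial. For $s=0$, part 2 holds with $K$ a single orbit. Assume otherwise, and put $n=k(d-1)$. Coefficients are in $\mathbb F_2$ unless stated.

We use two standard theorems:

- For a vector bundle over a manifold, the top Stiefel–Whitney class is Poincaré dual to the Borel–Moore class of the zero set of any transverse section.
- Normalized chains give an equivalence between simplicial vector spaces and nonnegatively graded chain complexes (Dold–Kan).

**Step 1: A transverse section.** The map $(u,b)\mapsto[u:b]$ identifies the space of hyperplanes with $\mathbb{RP}^d\setminus\{*\}$, where $*=[0:\dots:0:1]$. The manifold $B=Z/G$ is the space of its $k$-element subsets. The $G$-maps $Z\to\mathbb R^{k\times(d-1)}$ are the sections of the rank-$n$ bundle
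$$\xi=Z\times_G\mathbb R^{k\times(d-1)}\to B.$$

Consider the section whose $j$th row consists of the first $d-1$ coordinates of $u_j$. It is transverse to zero. Its zero set $B_0$ consists of the $k$-element subsets of $\mathbb{RP}^1\setminus\{*\}=\{[e_d:b]\}$. Hence
$$B_0\cong\{b_1<\dots<b_k\}\cong\mathbb R^k .$$
The one-point compactifications $B_0^+\cong S^k$ and $B^+$ are finite complexes, as Step 2 shows. Their reduced homology is therefore the Borel–Moore homology of $B_0$ and $B$. To prove $w_n(\xi)\ne0$, it suffices to show that $\tilde H_k(B_0^+)\to\tilde H_k(B^+)$ is injective.

**Step 2: Injectivity.** Choose finite pointed simplicial sets $Y_0\subset Y$ that realize $\mathbb{RP}^1\subset\mathbb{RP}^d$ with base point $*$. Form $Q(Y)$ from the symmetric power $Y^k/S_k$ by collapsing all tuples that have a repeated entry or an entry $*$. Realization commutes with finite products and with colimits, so $|Q(Y)|=B^+$ and $|Q(Y_0)|=B_0^+$.

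Let $V=\mathbb F_2[Y]/\mathbb F_2[*]$, and define $V_0$ likewise. In each degree, the simplices of $Q(Y)$ other than the base point are the $k$-element sets of non-base simplices of $Y$. Consequently,
$$\mathbb F_2[Q(Y)]/\mathbb F_2[*]=\textstyle\bigwedge^kV$$
as simplicial vector spaces, with the exterior power taken degreewise. The same holds for $Y_0$.

The inclusion $V_0\to V$ is injective on homology, because $\mathbb{RP}^1$ generates $H_1(\mathbb{RP}^d)$. Over a field, a short exact sequence of complexes with zero connecting homomorphism splits. By Dold–Kan, there is a simplicial linear retraction $V\to V_0$. Its exterior power is a retraction $\bigwedge^kV\to\bigwedge^kV_0$, which proves injectivity. Thus $w_n(\xi)\ne0$, and part 1 follows.

**Step 3: Lower degrees.** Triangulate $B$ smoothly. Since the coefficients are a field, $w_n(\xi)$ is nonzero on some finite subcomplex $X$. The bundle is associated with a representation of $G$, so this class is pulled back from some $w\in H^n(G;\mathbb F_2)$.

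We now shift dimensions, as in the universality of the Berstein–Schwarz class (Dranishnikov & Rudyak, 2009). Every $G$-module $D$ embeds in an acyclic module $I$, and the connecting map $H^{q-1}(G;I/D)\to H^q(G;D)$ is onto for $q\ge1$. So $w$ is the image of some $\alpha\in H^s(G;D')$ under a composition of connecting maps. By naturality, the pullback of $\alpha$ to $X$, with local coefficients, is nonzero. It stays nonzero on the $s$-skeleton of $X$, because restriction to that skeleton is injective in degree $s$.

Let $K\subset Z$ be the preimage of this skeleton. Suppose there were a $G$-map from $K$ to a free complex $T$ of dimension below $s$. The classifying map of $K\to K/G$ would then factor through $T/G$ up to homotopy. The pullback of $\alpha$ would vanish, a contradiction. ∎

### A.3 Proof of Lemma 2

Fixing the sign pattern of all entries divides $\mathcal S$ into relatively open convex polytopes, whose faces arise by setting entries to zero. A nonzero block $C^i$ has between $k$ and $M_i$ nonzero entries. Equality of its row norms imposes $k-1$ independent linear conditions, and $\sum_i\theta_i=1$ imposes one more condition overall. The largest dimension is thus $\sum_i(M_i-k+1)_+-1$.

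Some block has $k$ nonzero rows with disjoint supports, and only the identity of $G$ fixes such a block. The action permutes the polytopes, so barycentric subdivision gives a free $G$-complex. ∎

### A.4 Proof of Lemma 3

**A missing copy forces an error.** Let $z\in Z_\delta$, and suppose a student of width at most $M$ has no copy of $z_j=(u,b)$. Write $x=y+(t-b)u$ with $y\perp u$. Then $y$ and $t$ are independent, $t\sim\mathcal N(b,1)$, and $z_j^\top\tilde x=t$.

Consider any other non-affine unit of the teacher or the student, normalized to $z'=(u',b')$ with $\|u'\|=1$. It satisfies $\rho(z',z_j)\ge\delta/2$. Choose its sign so that $\alpha=\langle u,u'\rangle\ge0$. Then $z'^\top\tilde x=\zeta(y)+\alpha t$, where $\zeta$ is Gaussian with second moment $\sigma^2=\|z'-\alpha z_j\|^2$. Since $1-\alpha\le\sqrt{1-\alpha^2}\le\sigma$ and $\|z_j\|\le\sqrt2$,
$$\delta/2\le\|z'-z_j\|\le(1+\sqrt2)\sigma .$$

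Any Gaussian variable with second moment $\sigma^2$ satisfies $\mathbb P(|\zeta|\le h)=O(h/\sigma)$, with an absolute constant. Indeed, if its standard deviation is at least $\sigma/2$, its density is $O(1/\sigma)$. Otherwise its mean exceeds $3\sigma/4$ in absolute value, and the same density bound holds on $[-\sigma/4,\sigma/4]$.

Take $h=c\delta/(M+k)$ with a small absolute constant $c$. With probability at least $1/2$ over $y$, all the other units have $|\zeta|>h$ and are affine in $t\in[-h,h]$. For such $y$, teacher minus student equals $|t|/(2k)$ plus an affine function on this interval. Its squared integral is at least $h^3/(24k^2)$. The density of $t$ on $[-h,h]$ is bounded below by an absolute constant. The error is therefore at least an absolute constant times $h^{3/2}/k$, which is $\varepsilon_M$ for a suitable $c_0$.

**The equivariant map.** For $\omega=(w,b)$ and $z'\in H$, define
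$$\kappa(\omega,z')=\Big(\tfrac\delta2\|w\|-\big\|\omega-\|w\|z'\big\|\Big)_+-\Big(\tfrac\delta2\|w\|-\big\|\omega+\|w\|z'\big\|\Big)_+ .$$
This function is continuous and odd in $z'$, and its two terms are never both positive. Using the weights $A_i(f_z)$, put $\hat C^i_{jm}(z)=|a_m|\kappa(\omega_m,z_j)$. The entry is nonzero exactly when neuron $m$ is a copy of $z_j$. By separation, each column has at most one nonzero entry. Since $f_z$ is invariant, $\hat C^i$ is a $G$-map.

Let $\hat\theta_i$ be the smallest $\ell_1$ norm of a row of $\hat C^i$. By the first part, $\sum_i\hat\theta_i>0$ on $X$. Rescale every row of $\hat C^i$ to have norm $\theta_i=\hat\theta_i/\sum_l\hat\theta_l$, and set the block to zero if $\theta_i=0$. The entries are bounded by $\theta_i$, so the result is continuous also where $\theta_i=0$. This is the required map. ∎

### A.5 Proof of Theorem 1

**Part 2.** If $s\le k(d-1)$, then every $M_i<kd$. Suppose the error were below $\varepsilon_*$ on all of $Z_\delta$. Lemmas 1 and 3 would give a $G$-map $C\circ R:Z\to\mathcal S$. This contradicts Lemma 2 and Proposition 1.

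**Part 1.** Members with $M_i<k$ output the zero network. Let $L$ be the total width of the others. Fix $\varepsilon\in(0,1)$ and set $\eta=\varepsilon/(3L)$. We construct an ensemble with error at most $3\varepsilon$. Each neuron will move along its own curve, which passes near all hyperplanes except those close to a set of walls.

*Step 1: Walls and curves.* Choose pairwise disjoint finite symmetric sets $E_1,\dots,E_L\subset(-1,1)$, each cutting $[-1,1]$ into intervals of length at most $\eta/\sqrt d$. For $u\in S^{d-1}$, write $\bar u=u/\|u\|_\infty$. The wall $W_m$ is the set of $u$ for which some coordinate of $\bar u$ lies in $E_m$.

The map $u\mapsto\bar u$ is Lipschitz. So if $u$ is within distance $r$ of $W_m$, some coordinate of $\bar u$ is within $O(r)$ of $E_m$. For small $r$, distinct walls require distinct coordinates, and a coordinate equal to $\pm1$ serves for none. Hence
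$$\text{every }u\text{ is within distance }r\text{ of at most }d-1\text{ walls.} \tag{3}$$

Off $W_m$, group directions according to which intervals contain the coordinates of $\bar u$. This gives finitely many relatively open cells of diameter at most $\eta$, in distinct antipodal pairs. From each pair choose a cell $P$ and a point $u_P\in P$. Choose injective affine maps $\alpha_P:[-1,1]\to[0,1]$ with disjoint images. Define
$$t_m(\pm(u,b))=\alpha_P(b)\quad(u\in P),\qquad\Gamma_m(\alpha_P(b))=(u_P,b).$$
Set $t_m=0$ when $u\in W_m$. Extend $\Gamma_m$ piecewise linearly to a Lipschitz curve on $[0,1]$ in the ball of radius $\sqrt2$. The function $t_m$ is discontinuous, but the learner will evaluate it only at fixed points.

Take $r\le\eta$ small enough that (3) holds and $r\operatorname{Lip}(\Gamma_m)\le\eta$ for all $m$. If $z=(u,b)\in H$ and $\operatorname{dist}(u,W_m)>r$, then the cap of radius $r$ around $u$ lies in one cell. Therefore
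$$\rho(\Gamma_m(t_m(z)),z)\le\eta,\qquad|t_m(y)-t_m(z)|\le r\ \text{ for all }y\in H\text{ with }\rho(y,z)\le r. \tag{4}$$

*Step 2: Discretizing the teacher.* Let $\{y_q\}$ be a maximal $r/2$-separated subset of $(H,\rho)$. Normalize the functions $(r-\rho(\cdot,y_q))_+$ to a partition of unity $\{\chi_q\}$, and put
$$\mu_q(f)=\sum_ja_j^*\chi_q(z_j).$$
These numbers are well defined and continuous in $f$, and $\sum_q|\mu_q|\le1$. By a volume bound, at most $n_0=k5^{d+1}$ of them are nonzero.

*Step 3: Hidden weights.* Give each of the $L$ neurons its own triple $(W_m,t_m,\Gamma_m)$. Consider one member and renumber its neurons $1,\dots,M$. Put $\tau_m=3m\eta\le\varepsilon$ and $D_0(q)=n_0|\mu_q|$. For $m=1,\dots,M$, define
$$\begin{aligned}
\lambda_m(q)&=\min\Big\{1,\frac{(D_{m-1}(q)-\tau_{m-1})_+}{3\eta}\Big\},\\
\omega_m&=\Gamma_m\Big(\max_q\lambda_m(q)\,t_m(y_q)\Big),\\
D_m(q)&=\min\{D_{m-1}(q),\ \rho(\omega_m,y_q)\}.
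\end{aligned}$$
All these quantities are continuous in $f$. A small value of $D_m(q)$ means that $y_q$ carries little mass or already has a neuron nearby.

Fix a representation of $f$, and let $Q_j=\{q:\rho(y_q,z_j)\le r\}$. Outside $\bigcup_jQ_j$, every $D_m$ vanishes. Call $j$ *settled at step $m$* if $D_m\le\tau_m$ on $Q_j$. Since $D_m$ is nonincreasing in $m$ and $\tau_m$ increases, a settled index stays settled. Call neuron $m$ *good* if $\operatorname{dist}(u_j,W_m)>r$ for all $j$, and *bad* otherwise.

We claim that a good neuron settles a new index whenever one remains. Let $J\ne\emptyset$ be the set of indices unsettled at step $m-1$. If $D_{m-1}\le\tau_m$ on $Q_j$ for some $j\in J$, then $j$ is settled at step $m$.

Otherwise, every $Q_j$ with $j\in J$ contains a point where $\lambda_m=1$. Moreover, $\lambda_m$ vanishes outside these sets. Let $j\in J$ maximize $t_m(z_j)$. By (4),
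$$\Big|\max_q\lambda_m(q)t_m(y_q)-t_m(z_j)\Big|\le r .$$
It follows that $\rho(\omega_m,z_j)\le2\eta$. Then $D_m\le2\eta+r\le\tau_m$ on $Q_j$, which proves the claim.

A member with at least $k$ good neurons thus has $D_M\le\varepsilon$ everywhere. For such a member and every $q$,
$$|\mu_q|\le\varepsilon/n_0\quad\text{or}\quad\min_m\rho(\omega_m,y_q)\le\varepsilon. \tag{5}$$

*Step 4: Splitting the mass.* Use the teacher's $\ell$ as the skip weights, and set
$$h_{qm}=(2\varepsilon-\rho(\omega_m,y_q))_+,\qquad c_{qm}=\frac{h_{qm}}{\max(\varepsilon,\sum_lh_{ql})},\qquad a_m=\sum_qc_{qm}\mu_q .$$
These weights are continuous, and $\sum_m|a_m|\le1$. Under (5), the error has three parts:

- Replacing $\sum_ja_j^*\psi_{z_j}$ by $\sum_q\mu_q\psi_{y_q}$ costs at most $r/2$.
- Moving the masses $c_{qm}\mu_q$ from $y_q$ to $\omega_m$ costs at most $\varepsilon$.
- Mass is left behind only where $\sum_mc_{qm}<1$, which forces $|\mu_q|\le\varepsilon/n_0$. This costs at most $\varepsilon$ in total.

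A member with $k$ good neurons therefore has error at most $3\varepsilon$.

*Step 5: Counting.* A member with fewer than $k$ good neurons has at least $M_i-k+1$ bad ones. Hence
$$\operatorname{err}(f)>3\varepsilon\ \Longrightarrow\ \text{at least }s\text{ neurons are bad.} \tag{6}$$
By (3), at most $k(d-1)$ neurons are bad. If $s>k(d-1)$, the error is at most $3\varepsilon$ for every teacher. ∎

### A.6 Proof of Corollary 1

Necessity follows from Theorem 1(2), since the hard teachers are non-degenerate.

If $s>k(d-1)$, Theorem 1(1) and Lemmas 1 and 3 give a $G$-map $Z\to\mathcal S$. Divide its blocks by $\max_i\theta_i$, so that at each $z$ some block has rows of norm one. For a non-degenerate teacher, let member $i$ output $\ell$ and
$$\omega_m=\sum_j\operatorname{sgn}(C^i_{jm})\sqrt{|C^i_{jm}|}\,z_j,\qquad a_m=\sum_j\sqrt{|C^i_{jm}|}\,a_j^* .$$
These weights are continuous in the parameters and unchanged by permuting or reflecting true neurons. They therefore depend continuously on the teacher. Each sum has at most one nonzero term, so
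$$\sum_ma_m\psi_{\omega_m}=\sum_{j,m}|C^i_{jm}|\,a_j^*\psi_{z_j}.$$
A member whose rows have norm one is exact.

For the second statement, suppose an ensemble is exact on $\mathcal F_k$ with $k\ge2$. Fix $y\in H$, and take $y_n\to y$ in $H$ with $y_n\ne\pm y$. For $t\in(0,1)$, the teachers $t\psi_y+(1-t)\psi_{y_n}$ converge to $\psi_y$. By identifiability, for each $n$ some member has a set of neurons whose masses $a_m\|w_m\|$ sum to $t$. Pass to a subsequence on which the member and the set are fixed. By continuity, $t$ is a subset sum of the masses that this member outputs on $\psi_y$. There are only finitely many such sums, but $t$ was arbitrary. ∎

### A.7 Proof of Theorem 2

**Upper bound.** Use the construction of A.5 with accuracy parameter $\varepsilon/3$, and let $r\to0$ while the walls and curves stay fixed.

The denominator of $\chi_q$ is at least $r/2$, and the overlap of the supports is bounded. So $z\mapsto(\mu_q(f_z))_q$ is $O(1/r)$-Lipschitz into $\ell_1$. Each operation in Step 3 has a Lipschitz constant independent of $r$, in the supremum norm over $q$. The same holds for $c_{qm}$. Since $\sum_q|\mu_q|\le1$, all weights are $O(1/r)$-Lipschitz in $z$. They are also bounded, so the sensitivity is $O(1/r)$.

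For uniform $u$, the point $\bar u$ has bounded density on each facet of the cube. Distinct walls constrain distinct free coordinates. The probability that $u$ is within $r$ of $p$ specified walls is therefore $O(r^p)$.

By (6), failure requires $s$ walls that are each within $r$ of some $u_j$. There are finitely many ways to choose these walls and assign them to the independent directions $u_j$. The failure probability is thus $O(r^s)$. Take $r$ proportional to $1/\Lambda$.

**Lower bound.** Take $K$ from Proposition 1 and put $K'=R(K)$. Since $R$ is locally Lipschitz, $K'$ has an $h$-net of size $O(h^{-s})$ for $0<h\le1$.

Let $\mathcal P$ be the space of odd polynomial maps $\mathbb R^{d+1}\to\mathbb R^{d+1}$ of degree at most $2k-1$. For $z\in Z$, the evaluation $P\mapsto(P(z_1),\dots,P(z_k))$ is onto: interpolate at the $2k$ distinct points $\pm z_j$ and take the odd part. Draw $P$ uniformly from a small fixed ball in $\mathcal P$, and define
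$$T_P(z)_j=\pi(z_j+P(z_j)),\qquad\pi(u,b)=(u/\|u\|,b).$$
If the ball is small enough, the margins in Lemma 1 ensure that the $T_P$ are uniformly Lipschitz $G$-maps from $K'$ to $Z_\delta$.

By compactness, the least singular value of the evaluation map is bounded below on $K'$. Hence the law of $T_P(z)$ has a density with respect to the uniform law on $H^k$ that is bounded uniformly in $z\in K'$.

Let $\beta$ be the failure probability of an ensemble of sensitivity at most $\Lambda\ge1$. The function $z\mapsto\operatorname{err}(f_z)$ is $(\Lambda+1)$-Lipschitz. Choose a net of $K'$ with $O(\Lambda^s)$ points, fine enough that $\operatorname{err}(f_{T_P(z)})$ always differs by less than $\varepsilon$ from its value at a nearest net point.

The probability over $P$ that some net point is sent to a failure is $O(\Lambda^s\beta)$. If this probability were below one, some $P$ would give error below $2\varepsilon\le\varepsilon_*$ on all of $T_P(K')$. Lemma 3 would then yield a $G$-map $C\circ T_P\circ R:K\to\mathcal S$, contradicting Proposition 1. Therefore $\beta=\Omega(\Lambda^{-s})$. ∎

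### A.8 Proofs of Corollaries 2–4

**Corollary 2.** Where all $\omega_m\ne0$, the gradient of $\frac12\|f_{\mathbf w}-f\|^2$ with respect to $\omega_m$ is
$$a_m\,\mathbb E\big[(f_{\mathbf w}-f)(x)\,\tilde x\,\mathbf 1\{\omega_m^\top\tilde x>0\}\big].$$
The indicators for $\omega$ and $\omega'$ differ only if $\tilde x/\|\tilde x\|$ lies in a band of width $O(\|\omega-\omega'\|/\|\omega\|)$ on $S^d$. The Gaussian measure weighted by $\|\tilde x\|^2$ projects to a bounded density on $S^d$, and $f_{\mathbf w}-f$ grows at most linearly. On this region, the gradient is therefore locally Lipschitz in $\mathbf w$, uniformly over $\mathcal F_k$, and jointly continuous in $(\mathbf w,f)$. The same properties are immediate for the other coordinates of the gradient.

By homogeneity, the flow conserves $\|\omega_m\|^2-a_m^2>0$, so it stays away from $\omega_m=0$. The energy identity bounds its displacement at time $t$ by $O(\sqrt t)$. It thus exists for all times, and each time-$t$ map is a continuous learner.

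By Theorem 1, the set of $z\in Z_\delta$ with error at least $\varepsilon_*$ at time $t$ is nonempty. These sets are compact, and they shrink with $t$ because every member's loss is nonincreasing. Their intersection is nonempty. ∎

**Corollary 3.** For $d=1$ this is Lemma 3. For $d\ge2$, choose $U\in\mathbb R^{M\times(d-1)}$ such that any set of at most $d-1$ rows is linearly independent. By Proposition 1, the $G$-map $z\mapsto C(R(z))U$ has a zero. At that point, each row of $C(R(z))$ is a nontrivial linear dependence among the rows of $U$, so it has at least $d$ nonzero entries. By Lemma 3, these entries mark copies for the teacher $f_{R(z)}$. ∎

**Corollary 4.** The identity $v^\top x=\max(v^\top x,0)-\max(-v^\top x,0)$ continuously replaces the linear term by two neurons. Applied to the student in Theorem 1(1), it gives the upper bound. For $k\ge3$, it also shows that the restricted teacher class contains all hard teachers of width $k-2$. Theorem 1(2) then gives the lower bound, which is trivial for $k\le2$. ∎
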